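# An exact coupling condition for strong convergence in systems of generalized equilibria with constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a real Hilbert space, we study a strongly monotone Lipschitzian variational inequality over the common solution set, assumed nonempty, of three problems: a cyclic system of $m\ge2$ generalized equilibrium problems with monotone bifunctions, a variational inequality whose mapping is continuous and pseudomonotone on the whole space, and a fixed-point problem for an asymptotically nonexpansive mapping. For $m=2$, the convergence theorem of Ceng, Zhu and Yin requires $\gamma_j$-inverse-strongly monotone couplings and parameters $\mu_j<2\gamma_j$. We consider all classes of Lipschitzian, possibly nonmonotone, couplings specified by a compact scaled relative graph, and determine the exact condition on the classes and the parameters. If it holds, an explicit algorithm converges strongly, with no asymptotic regularity hypothesis. If it fails, the classes contain problems whose hierarchical inequality has no solution. Moreover, every deterministic method using finitely many evaluations per iteration then fails to converge, even weakly, to the solution of some uniquely solvable problem in $\ell^2$. For two inverse-strongly monotone couplings the condition is $\mu_1/\gamma_1+\mu_2/\gamma_2\le4$.

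**Keywords:** system of generalized equilibrium problems; hierarchical variational inequality; scaled relative graph; asymptotically nonexpansive mapping; strong convergence

**Mathematics Subject Classification:** 47H05, 47H09, 47J20, 47J25

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. Strong and weak convergence are written $\to$ and $\rightharpoonup$, and $\mathrm{Fix}(S)$ is the set of fixed points of $S$. We call $S:C\to C$ asymptotically nonexpansive with sequence $\{\theta_n\}\subset[0,\infty)$ if $\theta_n\to0$ and $\|S^nx-S^ny\|\le(1+\theta_n)\|x-y\|$ for all $x,y\in C$ and $n\ge1$.

For $\Theta:C\times C\to\mathbf R$, put $\mathrm{EP}(\Theta)=\{u\in C:\Theta(u,y)\ge0\ \forall y\in C\}$. The usual hypotheses on $\Theta$, required for all $u,v,y\in C$, are:

(H1) $\Theta(u,u)=0$;

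(H2) $\Theta(u,v)+\Theta(v,u)\le0$;

(H3) $\limsup_{t\downarrow0}\Theta(u+t(v-u),y)\le\Theta(u,y)$;

(H4) $\Theta(u,\cdot)$ is convex and lower semicontinuous.

**Lemma 1.1** ([2, 3]). *Assume (H1)–(H4) and let $\ell>0$. For each $x\in H$ there is exactly one point $w=T^\Theta_\ell(x)\in C$ such that*
$$\Theta(w,y)+\tfrac1\ell\langle y-w,w-x\rangle\ge0\quad\forall y\in C.$$
*The mapping $T=T_\ell^\Theta$ is firmly nonexpansive, that is, $\|Tx-Ty\|^2\le\langle Tx-Ty,x-y\rangle$. Moreover, $\mathrm{Fix}(T)=\mathrm{EP}(\Theta)$ is closed and convex.*

For $\Theta(u,y)=\langle Au,y-u\rangle$, the set $\mathrm{EP}(\Theta)$ is the solution set $\mathrm{VI}(C,A)$ of the variational inequality for $A$.

Let $m\ge2$. Given bifunctions $\Theta_j$, mappings $B_j:C\to H$ and numbers $\mu_j>0$, the system of generalized equilibrium problems (SGEP) asks for $u_1,\dots,u_m\in C$ such that, with $u_{m+1}=u_1$,
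$$\Theta_j(u_j,y)+\langle B_ju_{j+1},y-u_j\rangle+\frac1{\mu_j}\langle u_j-u_{j+1},y-u_j\rangle\ge0\quad\forall y\in C,\ 1\le j\le m.\tag{1.1}$$
The case $m=2$ is due to Ceng and Yao [4]. With $\Theta_1=\Theta_2=0$ it is the general system of variational inequalities of [5]. Write
$$N_j=I-\mu_jB_j,\qquad T_j=T^{\Theta_j}_{\mu_j},\qquad \mathcal G=T_1N_1T_2N_2\cdots T_mN_m.$$
By Lemma 1.1, (1.1) says that $u_j=T_jN_ju_{j+1}$ for all $j$. Thus $\mathrm{Fix}(\mathcal G)$ is the set of first components of solutions. The $\mu_j$ are part of the problem, and decreasing them changes its solutions in general.

Building on Cai, Shehu and Iyiola [6] and Reich et al. [7], Ceng, Zhu and Yin [1] studied the hierarchical variational inequality (HVI)
$$x^*\in\Omega:=\mathrm{Fix}(S)\cap\mathrm{Fix}(\mathcal G)\cap\mathrm{VI}(C,A),\qquad\langle Dx^*,y-x^*\rangle\ge0\quad\forall y\in\Omega.\tag{1.2}$$
They took $m=2$ and $D=\mu F-f$, with $F$ strongly monotone and Lipschitzian and $f$ a contraction. Their iteration is
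$$\begin{cases}w_n=\sigma_nx_n+(1-\sigma_n)\mathcal Gw_n,\\ z_n=P_{C_n}w_n,\\ x_{n+1}=\beta_nx_n+(1-\beta_n)P_C[\alpha_nf(x_n)+(I-\alpha_n\mu F)S^nz_n],\end{cases}\tag{1.3}$$
where $C_n\subset C$ comes from a line search for $A$, and $C_n=C$ when $A=0$. Their main result [1, Theorem 3.6] gives $x_n\to x^*$ for suitable control parameters. It assumes that $B_j$ is $\gamma_j$-inverse-strongly monotone with $\mu_j<2\gamma_j$, that $A$ is pseudomonotone and uniformly continuous with $\|A(\cdot)\|$ weakly sequentially lower semicontinuous, and that $S^nx_n-S^{n+1}x_n\to0$.

The restriction $\mu_j<2\gamma_j$ is shared by [1, 4–6], and its purpose is to make $\mathcal G$ nonexpansive. Results for relaxed cocoercive couplings, such as [8, 9], rest on contraction estimates instead. This raises the question of which couplings and parameters admit a convergence theorem at all.

We answer it for every choice of classes described by compact scaled relative graphs $\Sigma_j\subset\mathbf C$ in the sense of Ryu, Hannah and Yin [10]. The answer is condition (P) of Section 3. For $m=2$ it says that
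$$(1-\mu_1\Sigma_1)(1-\mu_2\Sigma_2)\subset\{w\in\mathbf C:(\operatorname{Im}w)^2\le4(1-\operatorname{Re}w)\}.\tag{1.4}$$
The hypothesis of [1] places each factor in the unit disc, whereas (1.4) only places their product in an unbounded parabolic region.

Assume (P), (H1)–(H4) and $\Omega\ne\emptyset$. Theorem 3.5 then gives strong convergence for every asymptotically nonexpansive $S$, every $A$ that is continuous and pseudomonotone on $H$, and every strongly monotone Lipschitzian $D$. If (P) fails, Theorem 3.9 shows that no such theorem holds for the given classes. This necessity concerns classes of problems; an individual problem violating (P) may still be easy.

The closest earlier tools are the composition rules for conically averaged operators of Bartz, Dao and Phan [11] and Giselsson and Moursi [12]. For inverse-strongly monotone couplings with parameters in the interior of our region, they can also be used to obtain the monotonicity in Lemma 3.2. To our knowledge, the resulting range for (1.1), the general criterion and its converse are new.

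Section 2 collects the tools. Section 3 contains the algorithm, its convergence and the converse. Section 4 gives examples, including one inside our range on which (1.3) diverges.

## 2. Preliminaries

A mapping $B$ is called, when the stated property holds for all $x,y$ in its domain,

(a) monotone if $\langle Bx-By,x-y\rangle\ge0$;

(b) $\eta$-strongly monotone ($\eta>0$) if $\langle Bx-By,x-y\rangle\ge\eta\|x-y\|^2$;

(c) $\gamma$-inverse-strongly monotone ($\gamma>0$) if $\langle Bx-By,x-y\rangle\ge\gamma\|Bx-By\|^2$;

(d) pseudomonotone if $\langle Bx,y-x\rangle\ge0$ implies $\langle By,y-x\rangle\ge0$.

By contraposition, (d) remains true when both inequalities are strict. We also use the identity
$$\Big\|\frac1k\sum_{l=1}^ka_l\Big\|^2=\frac1k\sum_{l=1}^k\|a_l\|^2-\frac1{k^2}\sum_{l<l'}\|a_l-a_{l'}\|^2.\tag{2.1}$$

**Lemma 2.1** ([13]). *If $A:C\to H$ is continuous and pseudomonotone, then $\mathrm{VI}(C,A)=\{x\in C:\langle Ay,y-x\rangle\ge0\ \forall y\in C\}$. In particular, this set is closed and convex.*

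**Lemma 2.2** (cf. [14, 15]). *Let $S:C\to C$ be asymptotically nonexpansive. Then $\mathrm{Fix}(S)$ is closed and convex. If $x_k\in C$, $x_k\rightharpoonup z$ and $x_k-Sx_k\to0$, then $Sz=z$.*

*Proof.* Closedness follows from continuity. If $z=(1-t)p+tq$ with $p,q\in\mathrm{Fix}(S)$ and $t\in[0,1]$, then
$$\begin{aligned}\|S^nz-z\|^2&=(1-t)\|S^nz-p\|^2+t\|S^nz-q\|^2-t(1-t)\|p-q\|^2\\&\le t(1-t)[(1+\theta_n)^2-1]\|p-q\|^2.\end{aligned}$$
In the second assertion, $x_k-S^nx_k\to0$ for each fixed $n$. With $c=\limsup_k\|x_k-z\|^2$, this gives
$$c+\|z-S^nz\|^2=\limsup_k\|x_k-S^nz\|^2\le(1+\theta_n)^2c.$$
In both cases $S^nz\to z$, so $Sz=z$ by continuity. □

**Lemma 2.3** ([16]). *Suppose $a_n\ge0$ and $a_{n+1}\le(1-\lambda_n)a_n+\lambda_nb_n$, where $\lambda_n\in[0,1]$, $\sum\lambda_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.*

**Definition 2.4.** Let $\Sigma\subset\mathbf C$ be nonempty, compact and invariant under conjugation. A mapping $B:C\to H$ is *of type $\Sigma$* if for all distinct $x,y\in C$ there is $z\in\Sigma$ with
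$$\langle Bx-By,x-y\rangle=(\operatorname{Re}z)\|x-y\|^2,\qquad\|Bx-By\|=|z|\,\|x-y\|.$$

This means that $\Sigma$ contains the scaled relative graph of $B$ [10]. The type $\{|z|\le b\}$ describes the $b$-Lipschitzian mappings, and $\{\operatorname{Re}z\ge\gamma|z|^2\}$ describes the $\gamma$-inverse-strongly monotone ones. Lipschitzian mappings that are strongly monotone or relaxed cocoercive are described in the same way.

If $B_j$ is of type $\Sigma_j$, expanding the squares shows that $N_j$ is of type $1-\mu_j\Sigma_j$. For $t\in[-1,1]$, define
$$h_j(t)=\max\Big\{0,\ \max_{\nu\in1-\mu_j\Sigma_j}\big(t\operatorname{Re}\nu+\sqrt{1-t^2}\operatorname{Im}\nu\big)\Big\}.\tag{2.2}$$

**Lemma 2.5.** *Let $B_j$ be of type $\Sigma_j$, let $x,y\in C$ be distinct, and put $d'=(x-y)/\|x-y\|$. For every unit vector $d\in H$,*
$$\langle N_jx-N_jy,d\rangle\le h_j(\langle d,d'\rangle)\|x-y\|.$$

*Proof.* For some $\nu\in1-\mu_j\Sigma_j$ with $\operatorname{Im}\nu\ge0$, we have $(N_jx-N_jy)/\|x-y\|=(\operatorname{Re}\nu)d'+g$, where $g\perp d'$ and $\|g\|=\operatorname{Im}\nu$. With $t=\langle d,d'\rangle$, the component of $d$ orthogonal to $d'$ has norm $\sqrt{1-t^2}$. The Cauchy–Schwarz inequality gives the claim. □

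## 3. Main results

Our condition on the sets $\Sigma_j$ and the parameters $\mu_j$ is
$$\prod_{j=1}^mh_j(\langle d_j,d_{j+1}\rangle)\le1\quad\text{for all unit vectors }d_1,\dots,d_m\in\mathbf R^m,\ \ d_{m+1}=d_1.\tag{P}$$
Closed forms are given in Proposition 3.6. Up to and including Theorem 3.5, we assume the following.

(1) $S:C\to C$ is asymptotically nonexpansive with sequence $\{\theta_n\}$. The mapping $A:H\to H$ is pseudomonotone on $H$ and continuous at each point of $C$.

(2) Each $\Theta_j$ satisfies (H1)–(H4), each $B_j$ is of type $\Sigma_j$, and (P) holds.

(3) $\Omega\ne\emptyset$.

(4) $D:C\to H$ is $\eta$-strongly monotone and $\kappa$-Lipschitzian.

(5) $\alpha_n\in(0,1]$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. The integers $r_n\ge1$ are chosen so that $\vartheta_n:=\max\{\theta_{r_n},\theta_{r_n+1}\}$ satisfies $\vartheta_n/\alpha_n\to0$.

Such $r_n$ always exist because $\theta_n\to0$. For nonexpansive $S$ one can take $r_n=1$. Put
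$$E=I-N_1T_2N_2\cdots T_mN_m,\qquad L=1+\prod_{j=1}^m\max_{z\in\Sigma_j}|1-\mu_jz|.$$
Then $E:C\to H$ is $L$-Lipschitzian. Let $\hat Ax=Ax/\|Ax\|$ if $Ax\ne0$, and $\hat Ax=0$ otherwise.

**Algorithm 3.1. Initial step:** *Choose $s\in(0,1/L)$ and $x_1\in C$. Put $k_n=\lceil\alpha_n^{-2/3}\rceil$.*

**Iterations:** *For $n\ge1$, perform the following steps.*

*Step 1. Set $v_n=T^{\Theta_1}_{s\mu_1}(x_n-sEx_n)$ and $w_n=P_C(v_n-s(Ev_n-Ex_n))$.*

*Step 2. Set $t_{n,0}=w_n$ and*
$$t_{n,k+1}=P_C(t_{n,k}-\alpha_n\hat At_{n,k}),\qquad0\le k<k_n.$$
*Then set $y_n=t_{n,k_n}$ and $z_n=\frac12(w_n+y_n)$.*

*Step 3. Set $q_n=\frac13(z_n+S^{r_n}z_n+S^{r_n+1}z_n)$.*

*Step 4. Set $x_{n+1}=P_C(q_n-\alpha_nDq_n)$.*

Step 1 is Tseng's step [17] applied to $E$. Step 2 and its analysis adapt the normalized steps of quasiconvex subgradient methods [18]. Step 4 is a projected form of Yamada's hybrid steepest-descent step [19].

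**Lemma 3.2.** *The mapping $E$ is monotone. The bifunction*
$$\Xi(u,y)=\mu_1\Theta_1(u,y)+\langle Eu,y-u\rangle$$
*satisfies (H1)–(H4), and $\mathrm{Fix}(\mathcal G)=\mathrm{EP}(\Xi)$. In particular, $\mathrm{Fix}(\mathcal G)$ is closed and convex.*

*Proof.* Let $x,y\in C$. Put $u_{m+1}=x$ and $u'_{m+1}=y$, and for $j=m,\dots,2$ define $u_j=T_jN_ju_{j+1}$ and $u_j'=T_jN_ju'_{j+1}$. Let $a_j=\|u_j-u_j'\|$ for $2\le j\le m+1$. If some $a_j$ vanishes, then $u_2=u_2'$ and $Ex-Ey=x-y$, so the monotonicity inequality holds.

Otherwise put $d_j=(u_j-u_j')/a_j$, $d_1=d_{m+1}$ and $c_j=h_j(\langle d_j,d_{j+1}\rangle)$. The $d_j$ span a space of dimension at most $m$, so (P) gives $c_1\cdots c_m\le1$. Firm nonexpansivity and Lemma 2.5 give
$$a_j\le\langle N_ju_{j+1}-N_ju'_{j+1},d_j\rangle\le c_ja_{j+1},\qquad2\le j\le m.$$
Applying Lemma 2.5 once more,
$$\langle N_1u_2-N_1u_2',x-y\rangle\le c_1a_2\|x-y\|\le c_1\cdots c_m\|x-y\|^2\le\|x-y\|^2.$$
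Thus $E$ is monotone. Since it is also continuous, $\Xi$ satisfies (H1)–(H4). Finally, $u=\mathcal Gu$ means $u=T_1(u-Eu)$, which by Lemma 1.1 is equivalent to $u\in\mathrm{EP}(\Xi)$. □

We collect the residuals of one iteration in
$$\Delta_n=(1-s^2L^2)\|x_n-v_n\|^2+\tfrac14\|w_n-y_n\|^2+\tfrac19\big(\|z_n-S^{r_n}z_n\|^2+\|z_n-S^{r_n+1}z_n\|^2\big).$$

**Lemma 3.3.** *For every $p\in\Omega$,*
$$\|q_n-p\|^2\le(1+\vartheta_n)^2\big(\|x_n-p\|^2+\alpha_n^{4/3}\big)-\Delta_n.\tag{3.1}$$

*Proof.* Put $g_n=s^{-1}(x_n-v_n)+Ev_n-Ex_n$. Then $w_n=P_C(x_n-sg_n)$, and the definition of $v_n$ reads
$$\Xi(v_n,y)\ge\langle g_n,y-v_n\rangle\quad\forall y\in C.\tag{3.2}$$
By Lemma 3.2, $\Xi(v_n,p)\le-\Xi(p,v_n)\le0$. Hence $\langle g_n,v_n-p\rangle\ge0$, and
$$\begin{aligned}\|w_n-p\|^2&\le\|x_n-p\|^2-2s\langle g_n,x_n-v_n\rangle+s^2\|g_n\|^2\\&=\|x_n-p\|^2-\|x_n-v_n\|^2+s^2\|Ev_n-Ex_n\|^2\\&\le\|x_n-p\|^2-(1-s^2L^2)\|x_n-v_n\|^2.\end{aligned}\tag{3.3}$$
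For every $a\in C$, Step 2 gives
$$\|t_{n,k+1}-a\|^2\le\|t_{n,k}-a\|^2-2\alpha_n\langle\hat At_{n,k},t_{n,k}-a\rangle+\alpha_n^2.\tag{3.4}$$
For $a=p$ the inner product is nonnegative, by Lemma 2.1. Since $k_n\le2\alpha_n^{-2/3}$, summation yields $\|y_n-p\|^2\le\|w_n-p\|^2+2\alpha_n^{4/3}$. Two applications of (2.1) now give
$$\|z_n-p\|^2\le\|w_n-p\|^2+\alpha_n^{4/3}-\tfrac14\|w_n-y_n\|^2$$
and
$$\|q_n-p\|^2\le(1+\vartheta_n)^2\|z_n-p\|^2-\tfrac19\big(\|z_n-S^{r_n}z_n\|^2+\|z_n-S^{r_n+1}z_n\|^2\big).$$
Combining these with (3.3) and $(1+\vartheta_n)^2\ge1$ proves (3.1). □

**Lemma 3.4.** *Suppose that $x_n\rightharpoonup\bar x$ and $\Delta_n=O(\alpha_n)$ along a subsequence. Then $\bar x\in\Omega$, and $q_n\rightharpoonup\bar x$ along that subsequence.*

*Proof.* All limits are taken along the subsequence. We have $\Delta_n\to0$ and $\|w_n-v_n\|\le sL\|x_n-v_n\|$. Hence each of $v_n,w_n,y_n,z_n,q_n$ differs from $x_n$ by a term tending to zero in norm, and converges weakly to $\bar x\in C$.

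First, (3.2) says that $v_n=T^\Xi_1(v_n+g_n)$. Therefore $\|v_n-T_1^\Xi v_n\|\le\|g_n\|\to0$. Lemma 2.2, applied to the nonexpansive mapping $T^\Xi_1$, gives $\bar x\in\mathrm{EP}(\Xi)=\mathrm{Fix}(\mathcal G)$.

Second,
$$\|z_n-Sz_n\|\le\|z_n-S^{r_n+1}z_n\|+(1+\theta_1)\|S^{r_n}z_n-z_n\|\to0,$$
so $\bar x\in\mathrm{Fix}(S)$ by Lemma 2.2.

Finally, suppose that $\bar x\notin\mathrm{VI}(C,A)$. By Lemma 2.1 there is $a\in C$ with $2\delta:=\langle Aa,\bar x-a\rangle>0$. We have $\|t_{n,k}-w_n\|\le k_n\alpha_n\le2\alpha_n^{1/3}\to0$. Hence there is $M>0$ such that, for all large $n$ and all $k\le k_n$, the point $t=t_{n,k}$ satisfies
$$\langle Aa,t-a\rangle\ge\delta,\qquad\|t-a\|\le M.$$
By continuity at $a$, there is $\rho>0$, independent of $n$ and $k$, such that
$$\langle Aa',t-a'\rangle\ge\delta-M\|Aa'-Aa\|-\rho\|Aa'\|>0\quad\text{whenever }\|a'-a\|\le\rho.$$
Pseudomonotonicity on $H$ gives $\langle At,t-a'\rangle>0$ for these $a'$. In particular $At\ne0$, and the choice $a'=a+\rho\hat At$ yields $\langle\hat At,t-a\rangle>\rho$. Summing (3.4), we obtain for large $n$
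$$\rho\alpha_n^{1/3}\le k_n\alpha_n(2\rho-\alpha_n)\le\|w_n-a\|^2-\|y_n-a\|^2\le2M\|w_n-y_n\|=O(\alpha_n^{1/2}).$$
This is impossible because $\alpha_n\to0$. □

**Theorem 3.5.** *Under (1)–(5), the HVI (1.2) has a unique solution $x^*$, and the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to $x^*$. For $2\le j\le m$, the points $T_jN_j\cdots T_mN_mx_n$ converge strongly to the $j$th component of the solution of (1.1) with $u_1=x^*$.*

*Proof.* By Lemmas 2.1, 2.2 and 3.2, $\Omega$ is closed and convex. For $0<\lambda<2\eta/\kappa^2$, the mapping $P_\Omega(I-\lambda D)$ is a contraction of $\Omega$. Its fixed point $x^*$ is the unique solution of (1.2).

Put $\Lambda_n=\|x_n-x^*\|^2$. By (5), after discarding finitely many indices we have
$$2\kappa^2\alpha_n\le\eta,\qquad\eta\alpha_n\le\tfrac12,\qquad(1+\vartheta_n)^2\le1+\tfrac14\eta\alpha_n.\tag{3.5}$$

**Aspect 1.** We estimate Step 4. Strong monotonicity and the bound $\|Dq_n\|^2\le2\kappa^2\|q_n-x^*\|^2+2\|Dx^*\|^2$ give
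$$\begin{aligned}\Lambda_{n+1}&\le\|q_n-x^*\|^2-2\alpha_n\langle Dq_n,q_n-x^*\rangle+\alpha_n^2\|Dq_n\|^2\\&\le(1-\eta\alpha_n)\|q_n-x^*\|^2+2\alpha_n\langle Dx^*,x^*-q_n\rangle+2\alpha_n^2\|Dx^*\|^2.\end{aligned}\tag{3.6}$$

**Aspect 2.** We prove boundedness. Insert
$$2\langle Dx^*,x^*-q_n\rangle\le\tfrac\eta2\|q_n-x^*\|^2+\tfrac2\eta\|Dx^*\|^2$$
into (3.6), and use (3.1) and (3.5). With $M_1=1+(2+2/\eta)\|Dx^*\|^2$, the result is
$$\Lambda_{n+1}\le(1-\tfrac14\eta\alpha_n)\Lambda_n+M_1\alpha_n\le\max\{\Lambda_n,4M_1/\eta\}.$$
Thus $\{x_n\}$ is bounded, and so is $\{q_n\}$ by (3.1).

**Aspect 3.** We derive a recursion that retains the residual. From (3.1), (3.5) and (3.6),
$$\Lambda_{n+1}\le(1-\tfrac12\eta\alpha_n)\Lambda_n+\alpha_nb_n,\tag{3.7}$$
where
$$b_n=2\langle Dx^*,x^*-q_n\rangle+\alpha_n^{1/3}+2\alpha_n\|Dx^*\|^2-\frac{\Delta_n}{2\alpha_n}.$$

**Aspect 4.** We show that $\limsup b_n\le0$. Otherwise $b_n\ge b>0$ along a subsequence. Since $\{q_n\}$ is bounded, $\Delta_n=O(\alpha_n)$ along it. Pass to a further subsequence with $x_n\rightharpoonup\bar x$. Lemma 3.4 gives $q_n\rightharpoonup\bar x\in\Omega$, and hence
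$$b\le2\langle Dx^*,x^*-\bar x\rangle\le0,$$
a contradiction.

Lemma 2.3 applied to (3.7) now gives $x_n\to x^*$. The last assertion follows from the continuity of the mappings $T_jN_j$. □

We next evaluate (P) in the two main cases.

**Proposition 3.6.** (i) *For $m=2$, condition (P) is equivalent to (1.4).*

(ii) *Let $m\ge2$, $\Sigma_j=\{z:\operatorname{Re}z\ge\gamma_j|z|^2\}$ and $\omega_j=1-\mu_j/(2\gamma_j)$. Then (P) holds if and only if one of the following holds:*

- *all $\omega_j$ are nonnegative;*
- *exactly one $\omega_j$ is negative, the others are positive, and $\sum_{j=1}^m1/\omega_j\le0$.*

*For $m=2$ this is equivalent to $\mu_1/\gamma_1+\mu_2/\gamma_2\le4$.*

*Proof.* (i) For $\nu_j\in1-\mu_j\Sigma_j$ and $\phi\in\mathbf R$, put $c_1=\operatorname{Re}(\nu_1e^{\mathrm i\phi})$ and $c_2=\operatorname{Re}(\nu_2e^{-\mathrm i\phi})$. By conjugation invariance, (P) says that $c_1c_2\le1$ whenever both factors are positive. Replacing $\phi$ by $\phi+\pi$ reverses both signs, so the sign restriction can be dropped. Now
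$$2c_1c_2=\operatorname{Re}(\nu_1\nu_2)+\operatorname{Re}(\nu_1\bar\nu_2e^{2\mathrm i\phi}).$$
The maximum over $\phi$ is $\operatorname{Re}w+|w|$, where $w=\nu_1\nu_2$. The inequality $\operatorname{Re}w+|w|\le2$ is equivalent to $(\operatorname{Im}w)^2\le4(1-\operatorname{Re}w)$.

(ii) The set $1-\mu_j\Sigma_j$ is the disc with centre $\omega_j$ and radius $1-\omega_j$. Hence, for unit vectors $d,d'$,
$$h_j(\langle d,d'\rangle)=\max\{0,1-\tfrac12\omega_j\|d-d'\|^2\}.$$
We claim that (P) is equivalent to
$$\sum_j\omega_js_j^2\ge0\quad\text{for all real }s_j\text{ with }\sum_js_j=0.\tag{3.8}$$
If (3.8) holds, applying it in each coordinate gives $\sum_j\omega_j\|d_j-d_{j+1}\|^2\ge0$. When all factors in (P) are positive, their arithmetic mean is therefore at most $1$, and so is their product.

If (3.8) fails for $(s_j)$, choose unit vectors in a plane with successive oriented angles $\varepsilon s_j$. For small $\varepsilon>0$, the product in (P) is $1-\frac12\varepsilon^2\sum_j\omega_js_j^2+O(\varepsilon^4)>1$. This proves the claim.

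Condition (3.8) is clear if all $\omega_j\ge0$. It also forces $\omega_j+\omega_k\ge0$ for $j\ne k$, so if $\omega_k<0$, the other weights must be positive. In that case, by the Cauchy–Schwarz inequality, the minimum of $\sum_{j\ne k}\omega_js_j^2$ subject to $\sum_{j\ne k}s_j=-s_k$ is $s_k^2/\sum_{j\ne k}\omega_j^{-1}$. Thus (3.8) is equivalent to $\sum_j\omega_j^{-1}\le0$. For $m=2$, (3.8) is simply $\omega_1+\omega_2\ge0$. □

In the setting of [1] we obtain the following statement.

**Corollary 3.7.** *Let $m=2$ and assume (1), (3) and (5). Let $\Theta_1,\Theta_2$ satisfy (H1)–(H4), and let $B_j$ be $\gamma_j$-inverse-strongly monotone with*
$$\frac{\mu_1}{\gamma_1}+\frac{\mu_2}{\gamma_2}\le4.$$
*Let $f:C\to H$ be $\delta$-Lipschitzian, and let $F:C\to H$ be Lipschitzian and $\eta_F$-strongly monotone, with $\mu\eta_F>\delta$. Then Algorithm 3.1, with $D=\mu F-f$ and any $s\in(0,\frac14]$, converges strongly to the unique solution of (1.2).*

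*Proof.* The mapping $D$ is Lipschitzian and $(\mu\eta_F-\delta)$-strongly monotone, and (P) holds by Proposition 3.6. We have $\max_{z\in\Sigma_j}|1-\mu_jz|=1+|\omega_j|-\omega_j$. Since $\omega_j<1$ and $\omega_1+\omega_2\ge0$, at most one weight is negative, and it exceeds $-1$. Hence $L<4$, and Theorem 3.5 applies. □

We turn to the converse, and no longer assume (P). The first step realizes a violation of (P) by linear operators.

**Lemma 3.8.** *Suppose that (P) fails. On a Euclidean space $X$ of dimension $2^m$ there are linear operators $B_j$ of type $\Sigma_j$, orthogonal operators $R_j$, and numbers $c_j>0$ such that*
$$R_1\cdots R_m=I,\qquad\varepsilon:=c_1\cdots c_m-1>0,\qquad N_jR_j^{-1}-c_jI\ \text{ is skew-adjoint for each }j.$$

*Proof.* Choose $d_j=(d_{j,1},\dots,d_{j,m})$ violating (P). Put $t_j=\langle d_j,d_{j+1}\rangle$ and $c_j=h_j(t_j)>0$, and let $\nu_j$ attain the inner maximum in (2.2).

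On $X=(\mathbf R^2)^{\otimes m}$, take the standard Jordan–Wigner matrices
$$\Gamma_k=U^{\otimes(k-1)}\otimes V\otimes I^{\otimes(m-k)},\qquad U=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad V=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
They are symmetric involutions and anticommute pairwise. Hence the symmetric operators $Q_j=\sum_kd_{j,k}\Gamma_k$ satisfy $Q_jQ_l+Q_lQ_j=2\langle d_j,d_l\rangle I$.

Put $R_j=Q_jQ_{j+1}$. These operators are orthogonal, their product is $I$, and $R_j+R_j^*=2t_jI$. Consequently
$$R_j=t_jI+\sqrt{1-t_j^2}\,J_j,\qquad J_j^*=-J_j,\quad J_j^2=-I.$$
If $|t_j|=1$, we choose any such $J_j$, which is possible in even dimension.

Define $N_j=(\operatorname{Re}\nu_j)I+(\operatorname{Im}\nu_j)J_j$ and $B_j=(I-N_j)/\mu_j$. Then $B_j$ satisfies Definition 2.4 with $z=(1-\nu_j)/\mu_j\in\Sigma_j$. Multiplying out shows that $N_jR_j^{-1}$ is $c_jI$ plus a real multiple of $J_j$. □

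By a *deterministic method* we mean the following. The method knows all the data except $\Theta_1$. At step $k$ it requests either the function $\Theta_1(u,\cdot)$ for some $u$, or the point $T^{\Theta_1}_\ell(x)$ for some $x$ and $\ell>0$. It then outputs a point $x_k$. Requests and outputs may be arbitrary functions of the answers received so far. Any iteration using finitely many such evaluations per cycle has this form, after repeating outputs if necessary.

**Theorem 3.9.** *Let the sets $\Sigma_j$ and parameters $\mu_j$ violate (P). There are problems with $A=0$, $S=I$, $B_j$ of type $\Sigma_j$ and $\Theta_j$ satisfying (H1)–(H4) that have the following properties.*

(i) *For one such problem, $C$ is a polytope in a Euclidean space, all $\Theta_j$ vanish, and $\Omega$ consists of three points. For a suitable $a\in C$, the HVI with $Dx=x-a$ has no solution.*

(ii) *For $C=H=\ell^2$, one can fix $B_1,\dots,B_m$ and $\Theta_2,\dots,\Theta_m$ so that every nonempty closed subset of $H$ equals $\Omega$ for some $\Theta_1$.*

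(iii) *With the data fixed in (ii) and $D=I$, for every deterministic method there is $\Theta_1$ such that $\Omega=\{p\}$ with $\|p\|\le3$, but the outputs do not converge weakly to $p$.*

*Proof.* We use the operators of Lemma 3.8. Here $\Omega=\mathrm{Fix}(\mathcal G)$.

**Aspect 1.** We prove (i). Choose orthonormal vectors $f_1,\dots,f_m\in X$, and unit vectors $b_j\in X$ with $b_j=R_jb_{j+1}$ and $b_{m+1}=b_1$. Then $\langle N_jb_{j+1},b_j\rangle=c_j$. In $H=X\times X$, let $C$ be the convex hull of the segments
$$I_j=\{(tb_j,f_j):|t|\le\rho_j\},\qquad\rho_1=1,\quad\rho_j=c_j\cdots c_m\ \ (j\ge2).$$
Put $\tilde N_j(x,x')=(N_jx,N_jx'+\lambda f_j)$. For every $\lambda$, the coupling $(I-\tilde N_j)/\mu_j$ is of type $\Sigma_j$.

For large $\lambda$ we have $P_C\tilde N_j=P_{I_j}\tilde N_j$ on $C$. Indeed, let $\xi\in C$ and $q=P_{I_j}\tilde N_j\xi$. The inequality $\langle\tilde N_j\xi-q,y-q\rangle\le0$ holds for $y\in I_j$. For $y$ in another segment, its left side is $-\lambda+O(1)$, uniformly in $\xi$ and $y$. So for large $\lambda$ it holds on all the segments, and hence on $C$.

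With all $\Theta_j=0$, it follows that $\mathcal G(C)\subset I_1$, and that $\mathcal G$ acts on the parameter of $I_1$ by
$$t\mapsto\max\{-1,\min\{1,(1+\varepsilon)t\}\}.$$
The fixed points are $t=-1,0,1$. For $a=(\frac12b_1,f_1)$, the HVI requires $(t-\frac12)(t'-t)\ge0$ for all $t'\in\{-1,0,1\}$. This fails for $t=-1,0$ with $t'=1$, and for $t=1$ with $t'=0$.

**Aspect 2.** We prove (ii). Identify $\ell^2$ with the Hilbert sum of countably many copies of $X$, and let $B_j,N_j,R_j$ act on each copy. Fix a unit vector $e_0$. For a $1$-Lipschitzian function $\psi:H\to\mathbf R$, put
$$Z_1u=c_2\cdots c_mN_1R_1^{-1}u+\varepsilon\psi(u)e_0,\qquad Z_j=c_j^{-1}N_jR_j^{-1}\quad(j\ge2),$$
and
$$\Theta_j(u,y)=\mu_j^{-1}\langle Z_ju-u,y-u\rangle.$$
For $j\ge2$, $Z_j-I$ is skew-adjoint. The mapping $Z_1-I$ is a skew-adjoint operator plus the monotone mapping $\varepsilon(I+\psi(\cdot)e_0)$. Thus every $Z_j-I$ is continuous and monotone, and (H1)–(H4) hold.

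System (1.1) becomes $Z_ju_j=N_ju_{j+1}$. Each $N_j$ is injective because $c_j>0$, so the equations with $j\ge2$ say that $u_j=c_jR_ju_{j+1}$. They give $u_2=c_2\cdots c_mR_1^{-1}u_1$, and the first equation reduces to $\psi(u_1)=0$. Therefore
$$\Omega=\psi^{-1}(0).\tag{3.9}$$
Taking for $\psi$ the distance to a given closed set proves (ii).

**Aspect 3.** For (iii), we construct $\psi$ while the method runs, following the resisting-oracle idea of [20]. Associate a point $\xi$ with each answered request: $\xi=u$ for the first kind, and $\xi=T_\ell^{\Theta_1}(x)$ for the second. In the second case $\xi$ is the unique solution of
$$\xi+\frac\ell{\mu_1}(Z_1\xi-\xi)=x.$$
In both cases, any other $1$-Lipschitzian function with the same value at $\xi$ produces the same answer.

We define points $p_k$ and signs $\chi_k$ recursively, starting with $p_0=e_0$ and $\chi_0=1$, and put
$$\psi_k(u)=\min\Big\{1,\ \min_{0\le l\le k}\big(2^{-l}+\|u-p_l\|\big)\Big\}.$$
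Answer the $k$th request using $\psi_{k-1}$. Let $\xi_k$ be its associated point and $x_k$ the output. Choose a unit vector $e_k$ orthogonal to $e_0,\dots,e_{k-1},\xi_1,\dots,\xi_k$. Set $\chi_k=-1$ if $\langle x_k,e_0\rangle>0$, and $\chi_k=1$ otherwise. Define $p_k$ as follows.

- If $\chi_k=-1$ and $\chi_{k-1}=1$, put $p_k=-e_0+e_k$.
- Otherwise, let $l<k$ be the largest index with $\chi_l=\chi_k$, and put $p_k=p_l+\sqrt{3\cdot2^{-l}}\,e_k$.

Then $\psi_k(\xi)=\psi_{k-1}(\xi)$ for every $\xi\in\{\xi_1,\dots,\xi_k\}$. Indeed, in the first case $\|\xi-p_k\|\ge1$. In the second case, with $r=\|\xi-p_l\|$,
$$\|\xi-p_k\|=\sqrt{r^2+3\cdot2^{-l}}\ge\min\{1,r+2^{-l}\}\ge\psi_{k-1}(\xi).$$
Hence the $1$-Lipschitzian function $\psi=\inf_k\psi_k$ satisfies $\psi(\xi_k)=\psi_{k-1}(\xi_k)$ for all $k$. By induction, the method applied to this fixed $\psi$ produces exactly the outputs $x_k$ above.

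**Aspect 4.** We identify $\Omega$ for this $\psi$. By (3.9) and the formula for $\psi$, it is the set of strong cluster points of the sequence $\{p_k\}$. The construction gives $\langle p_k,e_0\rangle=\chi_k$ and $\|p_k\|^2\le2+3\sum_{l\ge0}2^{-l}=8$.

*Situation 1: $\chi_k=-1$ for all large $k$.* The norms $\|p_{k+1}-p_k\|$ are summable, so $p_k\to p$ and $\Omega=\{p\}$. We have $\langle p,e_0\rangle=-1$, whereas $\langle x_k,e_0\rangle>0$ for all large $k$.

*Situation 2: $\chi_k=1$ infinitely often.* The points with sign $1$ have summable successive distances, so they converge to some $p$ with $\langle p,e_0\rangle=1$. Each maximal block of consecutive indices with sign $-1$ is finite. If such a block begins at $k$, its points have $e_k$-coordinate $1$, while those of the other blocks have $e_k$-coordinate $0$. Points from different blocks are thus at distance at least $1$, and the blocks contribute no cluster point. Hence $\Omega=\{p\}$, whereas $\langle x_k,e_0\rangle\le0$ infinitely often.

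In both situations $\|p\|\le3$ and $x_k$ does not converge weakly to $p$. □

**Remark 3.10.** Our results compare with [1, Theorem 3.6] as follows.

(i) Inverse-strong monotonicity and the bounds $\mu_j<2\gamma_j$ are replaced by (P), for any number of equations. For the couplings of [1], the admissible region for $(\mu_1/\gamma_1,\mu_2/\gamma_2)$ grows from the square $(0,2)^2$ to a triangle of twice the area, including its outer edge. By Theorem 3.9(i), no further point can be added, even for the systems of variational inequalities in [5, 6].

(ii) Algorithm 3.1 has no implicit equation involving $\mathcal G$. The hypothesis $S^nx_n-S^{n+1}x_n\to0$ on the generated sequence is not needed.

(iii) Neither uniform continuity of $A$ nor weak lower semicontinuity of $\|A(\cdot)\|$ is assumed. The price is $k_n$ evaluations of $A$ in iteration $n$. We do use pseudomonotonicity off $C$, and continuity at points of $C$ as a mapping on $H$. The proof of [1, Lemma 3.4] uses these properties too, since it evaluates $A$ at points that need not belong to $C$.

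(iv) For $\kappa_F$-Lipschitzian $F$, the condition $\delta<1-\sqrt{1-\mu(2\eta_F-\mu\kappa_F^2)}$ of [1] implies $\delta<\mu\eta_F$. Corollary 3.7 therefore covers all the upper-level problems considered there.

## 4. Examples

In these examples $m=2$, and $\mathbf C$ is regarded as a real Hilbert space.

**Example 4.1.** The iteration (1.3) can diverge inside the range of Corollary 3.7. Let $C=H=\mathbf C$, $A=0$, $S=F=I$, $f=0$ and $\mu=\mu_1=\mu_2=1$. Take
$$\Theta_1(u,y)=\Theta_2(u,y)=\langle\tfrac{\mathrm i}2u,y-u\rangle,\qquad B_1u=(\tfrac34-\tfrac32\mathrm i)u,\qquad B_2=0.$$
We may use $\gamma_1=4/15$ and $\gamma_2=8$, so that $\mu_1/\gamma_1+\mu_2/\gamma_2=31/8<4$. Here
$$\mathcal Gu=\frac{\frac14+\frac32\mathrm i}{(1+\frac{\mathrm i}2)^2}\,u=\frac{27+14\mathrm i}{25}\,u,\qquad\Omega=\{0\}.$$
With $\sigma_n=4/5$, $\beta_n=1/2$ and $\alpha_n=1/(n+1)$, iteration (1.3) gives $w_n=(1+\mathrm i/7)x_n$ and
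$$x_{n+1}=\tfrac12\big[1+(1-\alpha_n)(1+\mathrm i/7)\big]x_n.$$
The multipliers are nonzero and tend to $1+\mathrm i/14$. Hence $|x_n|\to\infty$ for every $x_1\ne0$. Algorithm 3.1 converges to $0$ by Corollary 3.7.

**Example 4.2.** The gain in the parameter range can be arbitrarily large. Let $B_2$ be constant, and let $B_1$ be $a$-strongly monotone and $b$-Lipschitzian, with $0<a<b$. Take $\Sigma_2=\{0\}$ and $\Sigma_1=\{\operatorname{Re}z\ge a,\ |z|\le b\}$. Then (1.4) says that $\mu_1(\operatorname{Im}z)^2\le4\operatorname{Re}z$ on $\Sigma_1$, that is,
$$\mu_1\le\frac{4a}{b^2-a^2}.$$
The best inverse-strong monotonicity constant for this class is $a/b^2$, so [1] requires $\mu_1<2a/b^2$. The ratio of the two bounds tends to infinity as $a/b\to1$.

**Example 4.3.** The couplings need not be monotone. Let $K>2$, $\mu_1=\mu_2=1$ and
$$B_1=(1-K)I-\Phi_1,\qquad B_2=(1+K)I-\Phi_2,$$
where $\Phi_1,\Phi_2:C\to H$ are arbitrary nonexpansive mappings. Take for $\Sigma_1,\Sigma_2$ the discs of radius $1$ centred at $1-K$ and $1+K$. Then
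$$h_1(t)=\max\{0,1+Kt\},\qquad h_2(t)=\max\{0,1-Kt\},$$
so (P) holds for every $K$, although $-B_1$ is strongly monotone. The mapping $\mathcal G$ can be far from nonexpansive: for $C=H$, $\Theta_j=0$ and $\Phi_1=-\Phi_2=I$, it equals $-(K+1)^2I$. Nor must the system be uniquely solvable. For $C=H=\mathbf C$, $\Phi_1u=-\Phi_2u=\mathrm iu$ and $\Theta_j(u,y)=\langle-K\mathrm iu,y-u\rangle$, one finds $\mathcal G=I$.

## 5. Conclusions

For cyclic systems with monotone bifunctions and couplings of prescribed compact types, condition (P) decides whether the constrained hierarchical problem admits a general convergence theorem. Under (P), the system reduces to one monotone equilibrium problem, and Algorithm 3.1 converges strongly under assumptions (1)–(5). Without (P), the solution set can be any nonempty closed subset of $\ell^2$, and no deterministic method of the kind defined in Section 3 converges on all uniquely solvable problems.
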